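\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bG}{\bar{\mathcal{G}}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{On the Tight Complexity of Deep Learning Model Parallelism\\ with Staleness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A training pipeline that never drains and keeps one copy of its weights uses different parameters in the forward and backward pass of a batch. The resulting update direction is biased, even as an estimate of a delayed gradient. Xu, Huo and Huang proved that such a method, Diversely Stale Parameters (DSP), converges on non-convex problems, but their leading term grows polynomially with the number of blocks and the staleness. In this paper, we determine the complexity of DSP under the same assumptions, up to universal constants, for every number of blocks and every staleness profile. With SGD, reaching gradient norm $\epsilon$ takes a staleness-free term of order $\epsilon^{-4}$, plus terms of order $\epsilon^{-3}$ and $\epsilon^{-2}$ that depend on different norms of the profile. We construct a network on which no non-increasing learning rate schedule avoids the $\epsilon^{-3}$ term. We then show that heavy-ball or Nesterov momentum removes this term, and that the resulting complexity is optimal among all linear optimizers with non-increasing learning rates and memory weights.
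\end{abstract}

\section{Introduction}

Model parallelism splits a deep network into $K$ blocks that live on different devices. To keep the devices busy, several batches must be in flight at once. GPipe \cite{gpipe} drains the pipeline before each update, which leaves devices idle. PipeDream \cite{pipedream} never drains it, but stashes old weights so that the two passes of a batch agree. The Diversely Stale Parameters (DSP) method of Xu, Huo and Huang \cite{dsp} does neither: each block runs its backward pass with its current weights. We ask how many extra training steps this costs.

Several lines of work bear on the question. For true gradients that arrive late, \cite{delay,stich} show that the delay enters only a lower-order term. The analyses of pipelines in \cite{ilin,pipetempo} concern stashed weights, so no mismatch between the passes arises in them. PipeMare \cite{pipemare} studies the mismatch through the stability of a quadratic model, and PACI \cite{paci} limits it by gradient accumulation. The experiments of \cite{kosson,nesterovpipe} use large momentum in pipelines without stashing. Two non-convex guarantees are closest to ours. The theorems of \cite{dsp} cover general blocks, but multiply the variance by a polynomial in $K$ and the staleness, and show no benefit from momentum. Wu et al.\ \cite{wu} treat a closely related update for multilayer networks on analog hardware. Up to a hardware error floor, they obtain a complexity of the form $O(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ in our normalization, which matches synchronous training to leading order. The price of the pipeline thus lies in the remaining terms. These can dominate for deep pipelines, and we know of no earlier result that determines them in the presence of the mismatch.

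We determine them for DSP, without changing the algorithm. Table~\ref{tab} shows the dependence on $K$ for the standard staleness profile. Our contributions are the following.
\begin{itemize}
\item We sharpen the main theorem of \cite{dsp} (\S\ref{sec:sgd}). Its variance factor, which exceeds $2+K\tau^2$ for maximum staleness $\tau$, becomes $2$ up to a higher-order term.
\item We prove that momentum removes this higher-order term (\S\ref{sec:mom}). Momentum is known to have a similar effect on error feedback \cite{ef}.
\item We prove matching lower bounds in all problem parameters (\S\ref{sec:lower}). The hard network is fixed before the hyperparameters are chosen. Hence momentum can speed up DSP by an unbounded factor over the best decaying SGD schedule, although SGD is already optimal without staleness \cite{arjevani}.
\end{itemize}

\begin{table}[t]
\centering
\caption{Steps to reach $\E\|\nabla f\|^2\le\epsilon^2$ with staleness $\tau_k=2(K-1-k)$, $K\ge2$, and tuned hyperparameters. The smoothness constants, the error gradient bound and the initial gap are fixed.}
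\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Optimizer & Result & Complexity\\
\midrule
SGD & \cite[Theorem 1]{dsp} & $O(K^{7/2}\sigma^2\epsilon^{-4}+K^{5/2}\epsilon^{-2})$\\
Momentum SGD & \cite[Theorem 2]{dsp}, fixed $\beta$ and $s$ & $O(K^{5/2}\sigma^2\epsilon^{-4}+K^{5/2}\epsilon^{-2})$\\
\midrule
SGD & this paper & $\Theta(\sigma^2\epsilon^{-4}+K\sigma\epsilon^{-3}+K^{3/2}\epsilon^{-2})$\\
Momentum SGD & this paper & $\Theta(\sigma^2\epsilon^{-4}+K^{3/2}\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

The parameters are $x=(x_0,\dots,x_{K-1})$ with $x_k\in\R^{d_k}$. We write $x_{\le k}$ and $x_{<k}$ for initial segments. A sample $\xi$ consists of an input $h_0$ and a label $l$. Block $k$ computes $h_{k+1}=f_k(h_k;x_k)$, and $F_k(x_{\le k})=h_{k+1}$ denotes the composition of blocks $0,\dots,k$, with $\xi$ suppressed. The objective is
\begin{equation}
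f(x)=\E_\xi\,\ell(x;\xi),\qquad \ell(x;\xi)=\mathcal L(F_{K-1}(x),l).
\end{equation}
The blocks and $\mathcal L(\cdot,l)$ are continuously differentiable, and $\nabla f=\E\nabla\ell$. The initial point satisfies $f(x^0)-\inf f\le\Delta$. Jacobians are denoted by $\J$. Norms are Euclidean for vectors and spectral for matrices.

Given update directions $\G^n$, SGD sets $x^{n+1}=x^n-\alpha_n\G^n$. The stochastic unified momentum method (SUM) \cite{sum} sets
\begin{equation}\label{eq:sum}
x^{n+1}=x^n-\alpha\G^n+\beta\big(x^n-x^{n-1}-s\alpha(\G^n-\G^{n-1})\big),\qquad x^{-1}=x^0,\quad \G^{-1}=0,
\end{equation}
where $0\le\beta<1$ and $0\le s\le1/(1-\beta)$. This is the heavy-ball method for $s=0$ and Nesterov's method for $s=1$. Its effective learning rate is $\eta=\alpha/(1-\beta)$. With $\theta=s(1-\beta)\in[0,1]$, unrolling Eq.~\eqref{eq:sum} gives
\begin{equation}\label{eq:kernel}
x^{n+1}=x^n-\eta\sum_{j=0}^nw_{n-j}\G^j,\qquad w_i=\theta\,\mathbf 1_{\{i=0\}}+(1-\theta)(1-\beta)\beta^i .
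\end{equation}
The weights $w_i$ are nonnegative, non-increasing, and sum to one.

\section{Diversely Stale Parameters}

This section recalls the method of \cite{dsp}. We describe which parameters a batch meets in Section~\ref{sec:stale}, and the direction computed from them in Section~\ref{sec:grad}.

\subsection{Layer-Wise Staleness}\label{sec:stale}

Independent samples $\xi^0,\xi^1,\dots$ from the law of $\xi$ pass through each block in order. Block $k$ makes $\tau_k$ updates between the forward and the backward pass of a sample. This integer is its Layer-wise Staleness, written $\Delta t_k$ in \cite{dsp}. Lower blocks wait longer, and we allow any profile
\[
\tau:=\tau_0\ge\tau_1\ge\dots\ge\tau_{K-1}\ge0 .
\]
Sample $n$ has Backward Parameters $x^n$ and Forward Parameters $u^n$, where $u^n_k=x_k^{n-\tau_k}$ and $x^j=x^0$ for $j\le0$. The point $u^n$ is written $x^{n'}$ in \cite{dsp}.

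\subsection{DSP Gradient}\label{sec:grad}

The forward pass at $u$ produces the activations $h_{k+1}=F_k(u_{\le k})$. The backward pass differentiates each block at its stored input and its Backward Parameters:
\begin{equation}\label{eq:dsp}
g_K=\nabla_h\mathcal L(h_K,l),\qquad
g_k=\J_hf_k(h_k;x_k)^\top g_{k+1},\qquad
\G_k=\J_xf_k(h_k;x_k)^\top g_{k+1}.
\end{equation}
The DSP gradient is $\G(u,x;\xi)=(\G_0,\dots,\G_{K-1})$, and the optimizer receives $\G^n=\G(u^n,x^n;\xi^n)$.

\section{Convergence Analysis}

We use the three assumptions of \cite{dsp}.

\begin{assumption}[Bounded variance]\label{a1}
For all $u$ and $x$, $\E\|\G(u,x;\xi)-\E\G(u,x;\xi)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Lipschitz continuous gradient]\label{a2}
The gradient $\nabla f$ is $L$-Lipschitz. For each sample and each $k$, the Jacobian $\J F_k$ with respect to $x_{\le k}$ is $L_k$-Lipschitz.
\end{assumption}

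\begin{assumption}[Bounded error gradient]\label{a3}
For all $u$, $x$ and $\xi$, the error gradients $g_1,\dots,g_K$ of Eq.~\eqref{eq:dsp} have norm at most $M$.
\end{assumption}

Assumption~\ref{a3} is stated for the error gradients that DSP actually passes between blocks, which is how the proof of \cite[Lemma 1]{dsp} applies it. We keep the smoothness constants separate, whereas \cite{dsp} replaces them by $\bar L=\max\{L,L_0,\dots,L_{K-1}\}$. The mismatch enters our results through
\begin{equation}
H_k=ML_k,\qquad S_1=\Big(\sum_kH_k^2\tau_k\Big)^{1/2},\qquad S_2=\Big(\sum_kH_k^2\tau_k^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:diff}
Under Assumptions \ref{a2} and \ref{a3}, $\|\G(u,x;\xi)-\nabla\ell(u;\xi)\|\le\sum_kH_k\|x_k-u_k\|$.
\end{lemma}

Lemma 1 of \cite{dsp} gives a bound of this kind for each block of $\G$. We apply its telescoping argument to the whole vector at once, which saves a factor of $K$. All proofs are in the appendices.

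\subsection{DSP with SGD}\label{sec:sgd}

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{a1}--\ref{a3} hold, and let the learning rates $\alpha_n>0$ satisfy $(3\tau+1)L\alpha_n+2S_2^2\alpha_n^2\le1$. Put $\hat\alpha_n=\max_{n\le m<N}\alpha_m$. Then DSP with SGD satisfies
\[
\sum_{n=0}^{N-1}\alpha_n\E\|\nabla f(u^n)\|^2\le2\Delta+2L\sigma^2\sum_{n=0}^{N-1}\alpha_n^2+2S_1^2\sigma^2\sum_{n=0}^{N-1}\hat\alpha_n\alpha_n^2 .
\]
\end{theorem}

In the choices of learning rate below, a fraction with denominator zero is read as $+\infty$.

\begin{corollary}[Convergence rate]\label{cor:sgd}
With the constant learning rate
$\alpha=\min\big\{\frac1{6L(\tau+1)},\frac1{2S_2},(\frac{\Delta}{L\sigma^2N})^{1/2},(\frac{\Delta}{S_1^2\sigma^2N})^{1/3}\big\}$,
\[
\frac1N\sum_{n=0}^{N-1}\E\|\nabla f(u^n)\|^2\le4\sqrt{\frac{L\Delta\sigma^2}N}+4\Big(\frac{S_1\sigma\Delta}N\Big)^{2/3}+\frac{(12L(\tau+1)+4S_2)\Delta}N .
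\]
\end{corollary}

\begin{remark}
For $\tau\ge3$, Theorem~\ref{thm:sgd} implies \cite[Theorem 1]{dsp}, constants included. That theorem sets $c_0=M^2K(K+1)^2$ and $c_1=\sqrt{(\tau^2+2)^2+2c_0\tau^2}-(\tau^2+2)$. It requires $\alpha_n\le c_1/(\bar Lc_0\tau^2)$, which means $(\tau^2+2)\bar L\alpha_n+\frac12\bar L^2c_0\tau^2\alpha_n^2\le1$ and implies our condition. Its variance term is $\bar L\sigma^2(2+K\tau^2+Kc_1/4)\sum_n\alpha_n^2$, and in its range of learning rates $2S_1^2\hat\alpha_n\le\bar Lc_1/6$.
\end{remark}

\subsection{DSP with Momentum SGD}\label{sec:mom}

The $S_1$ term arises because noise moves block $k$ by about $\alpha\sigma\sqrt{\tau_k}$ between its two passes. Momentum spreads each gradient over about $1/(1-\beta)$ steps. When this exceeds $\tau_k$, the movement between the passes shrinks at the same effective learning rate.

\begin{theorem}\label{thm:mom}
Let Assumptions \ref{a1}--\ref{a3} hold. Put $\eta=\alpha/(1-\beta)$,
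\[
T=\tau+\frac\beta{1-\beta},\qquad S_{\beta,s}^2=\sum_kH_k^2\tau_k\min\{1,(1-\beta)(s+\tau_k)\}.
\]
If $(3T+1)L\eta+2S_2^2\eta^2\le1$, then DSP with SUM satisfies
\[
\frac1N\sum_{n=0}^{N-1}\E\|\nabla f(u^n)\|^2\le\frac{2\Delta}{\eta N}+2L\sigma^2\eta+2S_{\beta,s}^2\sigma^2\eta^2 .
\]
\end{theorem}

\begin{corollary}[Convergence rate]\label{cor:mom}
Let $s\in[0,1]$, $\eta=\min\big\{\frac1{8L(\tau+1)},\frac1{4S_2},(\frac\Delta{2L\sigma^2N})^{1/2}\big\}$, $\beta=1-6L\eta$ and $\alpha=(1-\beta)\eta$. Then
\[
\frac1N\sum_{n=0}^{N-1}\E\|\nabla f(u^n)\|^2\le6\sqrt{\frac{L\Delta\sigma^2}N}+\frac{(16L(\tau+1)+8S_2)\Delta}N .
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

We now show that both corollaries are tight. Call an optimizer \emph{monotone} if it has the form
\begin{equation}\label{eq:mono}
x^{n+1}=x^n-\alpha_n\sum_{j=0}^nw_{n-j}\G^j
\end{equation}
for deterministic, nonnegative, non-increasing sequences $(\alpha_n)$ and $(w_i)$. No upper bound on the learning rate is imposed. The class contains SGD with every non-increasing schedule and, by Eq.~\eqref{eq:kernel}, SUM. Define
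\[
N_{\rm mom}(\epsilon)=\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{(L(\tau+1)+S_2)\Delta}{\epsilon^2},\qquad
N_{\rm sgd}(\epsilon)=N_{\rm mom}(\epsilon)+\frac{S_1\Delta\sigma}{\epsilon^3}.
\]
A \emph{problem} is a network, a loss, a data distribution and an initial point that satisfy Assumptions \ref{a1}--\ref{a3} and $f(x^0)-\inf f\le\Delta$. The dimensions are unrestricted.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix any $K\ge1$, any staleness profile, any $L,L_0,\dots,L_{K-1},M,\Delta>0$, any $\sigma\ge0$, and $0<\epsilon^2\le cL\Delta$.
\begin{enumerate}
\item[(a)] There is one problem on which DSP with every monotone optimizer has $\E\|\nabla f(u^n)\|^2>\epsilon^2$ and $\E\|\nabla f(x^n)\|^2>\epsilon^2$ for all $n\le cN_{\rm mom}(\epsilon)$.
\item[(b)] There is one problem on which DSP with SGD, for every non-increasing learning rate schedule, satisfies the same inequalities for all $n\le cN_{\rm sgd}(\epsilon)$.
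\end{enumerate}
\end{theorem}

The two terms that involve $L$ follow from known zero-chain arguments \cite{carmon,arjevani,delay,graph}. The other two need new constructions. For the $S_2$ term, observe that the sum of $x_k^n-u_k^n$ over $n$ is about $\tau_k$ times the total displacement of block $k$. The accumulated mismatch therefore depends on how far the block travels and not on how fast. We use it to push one parameter up a slope, from which it takes a long time to return. For the $S_1$ term, we make the mismatch an even function of $x_k^n-u_k^n$, so that centered noise produces a push in a fixed direction.

The \emph{complexity} of a family of optimizers is the least $N$ for which some member guarantees $\min_{n<N}\E\|\nabla f(u^n)\|^2\le\epsilon^2$ on every problem. Corollaries \ref{cor:sgd} and \ref{cor:mom} and Theorem~\ref{thm:lower} give our main conclusion.

\begin{corollary}[Tight complexity]
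For $\epsilon^2\le cL\Delta$, the complexity of DSP is $\Theta(N_{\rm sgd}(\epsilon))$ for SGD with non-increasing learning rates. It is $\Theta(N_{\rm mom}(\epsilon))$ for heavy-ball momentum, for Nesterov momentum, and for the family of all monotone optimizers. The implied constants are universal.
\end{corollary}

\begin{remark}
If $S_2\ge L(\tau+1)$ and $\sigma^2/\epsilon^2=S_2/L$, then $N_{\rm sgd}/N_{\rm mom}\ge S_1/(3\sqrt{LS_2})$. For $L_k=L$ and $\tau_k=2(K-1-k)$, this ratio is of order $\sqrt M\,K^{1/4}$.
\end{remark}

\begin{remark}
With weight stashing, $\G^n=\nabla\ell(u^n;\xi^n)$, and our upper bounds hold with $S_1=S_2=0$ by the same proofs. The $S_1$ and $S_2$ terms are thus the worst-case price of keeping one copy of the weights.
\end{remark}

\section{Conclusion}

We have found the worst-case complexity of DSP with SGD and with momentum for every staleness profile. The mismatch between the two passes has a cost caused by noise, which momentum removes, and a cost caused by progress, which no monotone optimizer removes. Our hard networks are built for the purpose, and particular architectures may behave better. The lower bounds also leave open what can be gained from block-dependent learning rates, warm-up, adaptive optimizers and weight prediction.

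\appendix

\section{Basic Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put $t_0=\G$ and $t_k=\big(\J F_{k-1}(u_{<k})^\top g_k,\ \G_k,\dots,\G_{K-1}\big)$ for $1\le k\le K$. Then $t_K=\nabla\ell(u;\xi)$. Since $F_k(u_{<k},x_k)=f_k(F_{k-1}(u_{<k});x_k)$, the chain rule shows that blocks $0,\dots,k$ of $t_k$ form the vector $\J F_k(u_{<k},x_k)^\top g_{k+1}$. The later blocks of $t_k$ and $t_{k+1}$ agree. Hence
\[
\|t_k-t_{k+1}\|=\big\|\big(\J F_k(u_{<k},x_k)-\J F_k(u_{\le k})\big)^\top g_{k+1}\big\|\le L_kM\|x_k-u_k\|.
\]
Summing over $k$ proves the claim.
\end{proof}

Write
\[
\bG^n=\E[\G^n\mid\xi^0,\dots,\xi^{n-1}],\qquad\zeta^n=\G^n-\bG^n,\qquad b^n=\bG^n-\nabla f(u^n).
\]
Both $x^n$ and $u^n$ are functions of $\xi^0,\dots,\xi^{n-1}$. So the $\zeta^n$ are martingale differences with $\E\|\zeta^n\|^2\le\sigma^2$, and Lemma~\ref{lem:diff} gives
\begin{equation}\label{eq:bias}
\|b^n\|\le\sum_kH_k\|x_k^n-u_k^n\|.
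\end{equation}
By induction on $n$, all these vectors are square integrable. Given $\eta_0,\dots,\eta_{N-1}>0$, define a norm on random sequences by $\|a\|_\eta^2=\sum_{n<N}\eta_n\E\|a^n\|^2$. The next lemma uses an auxiliary sequence, as in \cite{sum,stich}. Treating the mean and the noise of a stale displacement separately also follows \cite{stich}.

\begin{lemma}\label{lem:descent}
Let $z^0=x^0$ and $z^{n+1}=z^n-\eta_n\G^n$. Put $\bar\eta=\max_n\eta_n$, $Y=\|\bG\|_\eta$ and $\Sigma^2=\sigma^2\sum_{n<N}\eta_n^2$. Suppose that $T,B\ge0$ satisfy
\[
\|z-u\|_\eta\le\bar\eta TY+\sqrt{\bar\eta T}\,\Sigma,\qquad\|b\|_\eta\le\bar\eta S_2Y+B,\qquad(3T+1)L\bar\eta+2S_2^2\bar\eta^2\le1 .
\]
Then $\|\nabla f(u)\|_\eta^2\le2\Delta+2L\Sigma^2+2B^2$.
\end{lemma}

\begin{proof}
Smoothness of $f$ gives
\begin{gather*}
\E f(z^{n+1})\le\E f(z^n)-\eta_n\E\langle\nabla f(z^n),\bG^n\rangle+\tfrac12L\eta_n^2\big(\E\|\bG^n\|^2+\sigma^2\big),\\
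-2\langle\nabla f(z^n),\bG^n\rangle\le\|b^n\|^2-\|\nabla f(u^n)\|^2-\|\bG^n\|^2+2L\|z^n-u^n\|\,\|\bG^n\|.
\end{gather*}
Summing over $n$ and applying the Cauchy--Schwarz inequality,
\[
\|\nabla f(u)\|_\eta^2\le2\Delta+L\Sigma^2-(1-L\bar\eta)Y^2+\|b\|_\eta^2+2L\|z-u\|_\eta Y .
\]
By hypothesis, $\|b\|_\eta^2\le2\bar\eta^2S_2^2Y^2+2B^2$ and $2L\|z-u\|_\eta Y\le3L\bar\eta TY^2+L\Sigma^2$. The total coefficient of $Y^2$ is then at most zero.
\end{proof}

\section{DSP with SGD}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $\eta_n=\alpha_n$, so that $z=x$. Omitting negative indices,
\[
x_k^n-u_k^n=-\sum_{j=n-\tau_k}^{n-1}\alpha_j\bG_k^j-\sum_{j=n-\tau_k}^{n-1}\alpha_j\zeta_k^j .
\]
Each $j$ occurs for at most $\tau_k$ values of $n$, all larger than $j$. Using Cauchy--Schwarz for the first sum and orthogonality of martingale differences for the second,
\begin{align*}
\sum_{n<N}\alpha_n\E\Big\|\sum_{j=n-\tau_k}^{n-1}\alpha_j\bG_k^j\Big\|^2&\le\tau_k\sum_{n<N}\sum_{j=n-\tau_k}^{n-1}\alpha_n\alpha_j^2\E\|\bG_k^j\|^2\le\bar\eta^2\tau_k^2\|\bG_k\|_\eta^2,\\
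\sum_{n<N}\alpha_n\E\Big\|\sum_{j=n-\tau_k}^{n-1}\alpha_j\zeta_k^j\Big\|^2&\le\tau_k\nu_k^2,\qquad\text{where }\nu_k^2=\sum_{j<N}\hat\alpha_j\alpha_j^2\E\|\zeta_k^j\|^2 .
\end{align*}
Therefore $\|x_k-u_k\|_\eta\le\bar\eta\tau_k\|\bG_k\|_\eta+\sqrt{\tau_k}\,\nu_k$. Put $\nu^2=\sum_k\nu_k^2$, so that $\nu^2\le\sigma^2\sum_j\hat\alpha_j\alpha_j^2\le\bar\eta\Sigma^2$. Taking the Euclidean norm over $k$ gives $\|x-u\|_\eta\le\bar\eta\tau Y+\sqrt{\bar\eta\tau}\,\Sigma$. Eq.~\eqref{eq:bias} and Cauchy--Schwarz over $k$ give
\[
\|b\|_\eta\le\sum_kH_k\|x_k-u_k\|_\eta\le\bar\eta S_2Y+S_1\nu .
\]
Apply Lemma~\ref{lem:descent} with $T=\tau$ and $B=S_1\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Each of the two terms in the learning rate condition is at most $1/2$. Theorem~\ref{thm:sgd} bounds the average by $2\Delta/(\alpha N)+2L\sigma^2\alpha+2S_1^2\sigma^2\alpha^2$. In the first term, bound $1/\alpha$ by the sum of the reciprocals of the four entries of the minimum. In the other two terms, bound $\alpha$ by the third and the fourth entry respectively.
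\end{proof}

\section{DSP with Momentum SGD}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Take $\eta_n=\eta$. For a summable sequence $c=(c_i)_{i\ge1}$, Young's convolution inequality and orthogonality of martingale differences give
\begin{equation}\label{eq:filter}
\Big\|\Big(\sum_{j<n}c_{n-j}\G_k^j\Big)_n\Big\|_\eta\le\|c\|_1\|\bG_k\|_\eta+\|c\|_2\|\zeta_k\|_\eta .
\end{equation}
Also $\sum_k\|\zeta_k\|_\eta^2\le\eta N\sigma^2=\Sigma^2/\eta$. Set $w_m=0$ for $m<0$. By Eq.~\eqref{eq:kernel},
\begin{align*}
x_k^n-u_k^n&=-\eta\sum_{j<n}c_{k,n-j}\G_k^j,&c_{k,i}&=\sum_{m=i-\tau_k}^{i-1}w_m,\\
z_k^n-u_k^n&=-\eta\sum_{j<n}r_{k,n-j}\G_k^j,&r_{k,i}&=\sum_{m\ge i-\tau_k}w_m .
\end{align*}
We have $0\le r_{k,i}\le1$ and $\|r_k\|_1=\sum_m(m+\tau_k)w_m\le T$, so $\|r_k\|_2^2\le T$. Eq.~\eqref{eq:filter} yields $\|z-u\|_\eta\le\eta TY+\sqrt{\eta T}\,\Sigma$.

Next, $\|c_k\|_1=\tau_k$ and $0\le c_{k,i}\le\min\{1,\theta+(1-\beta)\tau_k\}$. Thus $\|c_k\|_2^2\le\tau_k\min\{1,(1-\beta)(s+\tau_k)\}$. Eqs.~\eqref{eq:bias} and \eqref{eq:filter}, with Cauchy--Schwarz over $k$, yield
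\[
\|b\|_\eta\le\eta S_2Y+\eta S_{\beta,s}\,\sigma\sqrt{\eta N}.
\]
Apply Lemma~\ref{lem:descent} and divide by $\eta N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
We have $\beta\in[1/4,1)$ and
\[
(3T+1)L\eta+2S_2^2\eta^2\le(3\tau+1)L\eta+\frac{3L\eta}{1-\beta}+2S_2^2\eta^2\le\frac38+\frac12+\frac18=1 .
\]
Since $s\le1$ and the $\tau_k$ are integers, $S_{\beta,s}^2\le2(1-\beta)S_2^2=12L\eta S_2^2$. Hence $2S_{\beta,s}^2\eta^2\le\frac32L\eta$, and Theorem~\ref{thm:mom} bounds the average by $2\Delta/(\eta N)+4L\sigma^2\eta$. Substitute $\eta$ as in the proof of Corollary~\ref{cor:sgd} and use $4\sqrt2\le6$.
\end{proof}

\section{Lower Bounds}

\subsection{Networks with a Prescribed Mismatch}

We first show that the objective and the mismatch can be designed separately. Each block emits a feature, and the next block subtracts a recomputed copy of it. The two cancel in the forward pass but not in the DSP backward pass.

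\begin{lemma}\label{lem:net}
Let $\ell(\cdot;\xi)$ be $C^1$ with $\sup_{x,\xi}\|\nabla\ell(x;\xi)\|<\infty$. Suppose that $\nabla\ell(x;\xi)$ has variance at most $\sigma^2$ for each $x$, and that $\E\ell$ has an $L$-Lipschitz gradient. For each $k$, let $\Phi_k$ and $\psi_k$ be $C^1$ maps of $x_{\le k}$ into a common Euclidean space, such that $\J\Phi_k$ is bounded and $L_k$-Lipschitz and $\|\psi_k\|\le M/2$. Then there is a network satisfying Assumptions \ref{a1}--\ref{a3} whose sample loss is $\ell$ and whose DSP gradient is
\begin{equation}\label{eq:real}
\G(u,x;\xi)=\nabla\ell(u;\xi)+\sum_k\big(\J\Phi_k(u_{<k},x_k)-\J\Phi_k(u_{\le k})\big)^\top\psi_k(u_{\le k}).
\end{equation}
Here the $k$th summand is extended by zeros to the blocks above $k$.
\end{lemma}

\begin{proof}
Take the input $h_0=0$ and the label $l=\xi$. Each block outputs a triple $(p,z,r)$. For a constant $\Lambda>0$, put $E_k(p,z)=\langle\psi_k(p/\Lambda),z-\Phi_k(p/\Lambda)\rangle$ and
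\begin{align*}
f_0(h_0;x_0)&=\big(\Lambda x_0,\ \Phi_0(x_0),\ 0\big),\\
f_k((p,z,r);x_k)&=\big((p,\Lambda x_k),\ \Phi_k(p/\Lambda,x_k),\ r+\Lambda E_{k-1}(p,z)\big)\qquad(k\ge1),\\
\mathcal L((p,z,r),\xi)&=\ell(p/\Lambda;\xi)+E_{K-1}(p,z)+r/\Lambda .
\end{align*}
By induction, $F_k(u_{\le k})=(\Lambda u_{\le k},\Phi_k(u_{\le k}),0)$. So the sample loss is $\ell$ and Assumption~\ref{a2} holds.

Write $e_k=\J\Phi_k(u_{\le k})^\top\psi_k(u_{\le k})$ and $\tilde e_k=\J\Phi_k(u_{<k},x_k)^\top\psi_k(u_{\le k})$. At the forward activations the second factor of $E_k$ vanishes, so $\nabla_zE_k=\psi_k(u_{\le k})$ and $\nabla_pE_k=-e_k/\Lambda$. Eq.~\eqref{eq:dsp} now gives $g_{k+1}=(\pi_k/\Lambda,\ \psi_k(u_{\le k}),\ 1/\Lambda)$, where
\[
\pi_{K-1}=\nabla\ell(u;\xi)-e_{K-1},\qquad\pi_{k-1}=(\pi_k+\tilde e_k)_{<k}-e_{k-1},\qquad\G_k=(\pi_k+\tilde e_k)_k .
\]
By downward induction, $\pi_k+\tilde e_k=\big(\nabla\ell(u;\xi)+\sum_{i\ge k}(\tilde e_i-e_i)\big)_{\le k}$. This proves Eq.~\eqref{eq:real}. The sum in that equation does not depend on $\xi$, so Assumption~\ref{a1} holds. Finally, the $\pi_k$ do not depend on $\Lambda$ and are bounded uniformly in $u$, $x$ and $\xi$. Assumption~\ref{a3} therefore holds once $\Lambda$ is large enough.
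\end{proof}

We call the entry of $-\G^n$ in a scalar coordinate the \emph{force} on that coordinate. Let $e(t)=(\cos t,\sin t)$. The next lemma lets an upper block exert a force on block $0$ and receive none in return.

\begin{lemma}\label{lem:couple}
Let $y$ be a coordinate of block $0$ and $v$ a coordinate of block $k\ge1$. Let $\rho>0$, and let $\phi,\chi$ be smooth maps from $\R$ to a Euclidean space with $\|\phi\|,\|\phi'\|,\|\phi''\|,\|\chi\|\le1$. There are $\Phi_k,\psi_k$ as in Lemma~\ref{lem:net} whose only effect at step $n$ is to add
\[
\tfrac14H_k\rho\,\big\langle\chi(v^{n-\tau_k}/\rho),\ \phi(v^n/\rho)-\phi(v^{n-\tau_k}/\rho)\big\rangle
\]
to the force on $y$.
\end{lemma}

\begin{proof}
Take $\Phi_k=\frac12L_k\rho^2\,\phi(v/\rho)\otimes e(y/\rho)$ and $\psi_k=-\frac12M\,\chi(v/\rho)\otimes e'(y/\rho)$. The Jacobian of $\Phi_k$ is bounded. Its four second partial derivatives have norm at most $L_k/2$, so the Jacobian is $L_k$-Lipschitz. Since $k\ge1$, the $k$th summand of Eq.~\eqref{eq:real} evaluates $y$ only at its forward value. Its $v$ entry vanishes because $e\perp e'$. Its $y$ entry gives the stated force because $\|e'\|=1$.
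\end{proof}

\subsection{Conventions}

Put $\gamma=6\epsilon$, and take $c$ small enough that $\gamma^2\le L\Delta/3648$. All problems below come from Lemma~\ref{lem:net} and start at $x^0=0$. Maps $\Phi_k,\psi_k$ that are not specified are zero, and a block with no specified coordinate gets one unused parameter. In each problem $\nabla_{x_0}f$ depends only on $x_0$. We say that the problem \emph{stalls} an optimizer until $N$ if
\[
\Pr\big(\|\nabla_{x_0}f(x^n)\|\ge\gamma\big)\ge1/30\qquad\text{for every integer }0\le n\le N .
\]
As $u_0^n=x_0^{n-\tau}$ and $\gamma^2/30>\epsilon^2$, this implies both inequalities of Theorem~\ref{thm:lower} for $n\le N$.

Let $\mathcal I=\{k\ge1:\tau_k>0\}$, and define $S_1',S_2'$ like $S_1,S_2$ with the sums restricted to $\mathcal I$. Then
\begin{equation}\label{eq:split}
S_1\le H_0\sqrt\tau+S_1',\qquad S_2\le H_0\tau+S_2' .
\end{equation}

Let $V=\Delta/(32\gamma)$ and $\clip(t)=\min\{1,\max\{0,t\}\}$. Define a ramp $R$ and a valley $U$ by $R(0)=U(0)=0$ and
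\[
R'(t)=\gamma\big(\clip(t/V-12)-1\big),\qquad U'(t)=\gamma\big(2\clip(t/V-2)-1\big).
\]
Thus $R'\le0$, and $R'=-\gamma$ up to $12V$. The valley has slope $-\gamma$ up to $2V$ and slope $\gamma$ from $3V$ on. Both derivatives are bounded by $\gamma$ in absolute value, and are $L$-Lipschitz because $2\gamma/V\le L$. Moreover $R\ge-13\gamma V$ and $U\ge-3\gamma V$. Each objective built from them below is separable, has an $L$-Lipschitz gradient, and has initial gap at most $29\gamma V\le\Delta$.

For a monotone optimizer, $x^n=-\sum_{j<n}a_{n,j}\G^j$ with $a_{n,j}=\sum_{i=0}^{n-1-j}\alpha_{j+i}w_i$. These coefficients are non-increasing in $j$, and $a_{n,n}=0$. Put $W_{n,m}=a_{n,m-1}-a_{n,m}\ge0$. For a coordinate $y$, let $P_y^m$ be the sum of the forces on $y$ at steps $0,\dots,m-1$. Summation by parts gives
\begin{equation}\label{eq:abel}
y^n=\sum_{m=1}^nW_{n,m}P_y^m,\qquad A_n:=\sum_{j<n}a_{n,j}=\sum_{m=1}^nmW_{n,m}.
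\end{equation}
So $A_n$ is the displacement caused by a constant unit force. By Eq.~\eqref{eq:mono}, a coordinate does not decrease as long as all forces on it have been nonnegative.

\begin{lemma}\label{lem:weights}
For $1\le m\le n$, we have $\sum_{i=1}^miW_{n,i}\le4(n/m)A_m$ and $A_n\le4(n/m)^2A_m$.
\end{lemma}

\begin{proof}
The summands of $a_{n,j}$ are non-increasing. For $j<m/2$ this gives $a_{n,j}\le\frac{n-j}{m-j}a_{m,j}\le\frac{2n}ma_{m,j}$. By monotonicity in $j$,
\[
\sum_{j<m}a_{n,j}\le2\sum_{j<m/2}a_{n,j}\le\frac{4n}mA_m .
\]
It remains to note that $\sum_{i\le m}iW_{n,i}=\sum_{j<m}(a_{n,j}-a_{n,m})$ and $A_n\le\frac nm\sum_{j<m}a_{n,j}$.
\end{proof}

\subsection{The Cost of Progress}

\begin{lemma}\label{lem:drift0}
If $\tau\ge1$, there is a problem that stalls every monotone optimizer until $H_0\tau V/(6\gamma)$.
\end{lemma}

\begin{proof}
Block $0$ has coordinates $q$ and $y$, and $\ell=R(q)+U(y)$. Put $\phi(t)=V\clip(t/V)$. Let $\Phi_0$ be a scalar function with gradient $L_0(\phi(q),\phi(y))$, and let $\psi_0=-M/2$. By Eq.~\eqref{eq:real}, the forces on $q$ and $y$ at step $j$ are
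\[
-R'(q^{j-\tau})+\tfrac12H_0\big(\phi(q^j)-\phi(q^{j-\tau})\big),\qquad
-U'(y^{j-\tau})+\tfrac12H_0\big(\phi(y^j)-\phi(y^{j-\tau})\big).
\]
By induction, all forces on $q$ are nonnegative and $q^n$ is non-decreasing. Put $I=H_0\tau V/2$, so that the horizon in the lemma is $N=I/(3\gamma)$. The mismatch terms telescope. For $n\le N$ we get
\begin{equation}\label{eq:impulse}
P_q^n\le\frac43I,\qquad P_y^n\ge\frac{H_0}2\sum_{j=n-\tau}^{n-1}\phi(y^j)-\frac I3 .
\end{equation}

We claim that $P_y^n\ge P_q^n/2$ for all $n\le N$. Let $n_0$ be the first index with $q^{n_0}\ge2V$, or $\infty$ if there is none. Since $R'=U'$ below $2V$, the two coordinates receive the same forces at all steps $j<n_0+\tau$. So $P_y^n=P_q^n\ge0$ for $n\le n_0+\tau$. Now let $n_0+\tau<n\le N$, and assume the claim for smaller indices. For $n_0\le j<n$, Eq.~\eqref{eq:abel} gives $y^j\ge q^j/2\ge V$. Eq.~\eqref{eq:impulse} then gives $P_y^n\ge\frac23I\ge P_q^n/2$, proving the claim.

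Consequently $y^n\ge q^n/2$ for $n\le N$. If $q^n\le12V$, then $|R'(q^n)|=\gamma$. Otherwise $y^n\ge6V$ and $U'(y^n)=\gamma$.
\end{proof}

\begin{lemma}\label{lem:drift1}
If $S_2'>0$, there is a problem that stalls every monotone optimizer until $S_2'V/(1024\gamma)$.
\end{lemma}

\begin{proof}
Block $0$ has coordinates $q$ and $y$, and each block $k\in\mathcal I$ has a coordinate $v_k$. Put $\omega_k=H_k\tau_k/S_2'$, so that $\sum_{\mathcal I}\omega_k^2=1$ and $\sum_{\mathcal I}H_k\tau_k\omega_k=S_2'$. Let
\[
\ell=R(q)+U(y)+\sum_{k\in\mathcal I}\omega_k^2R(v_k/\omega_k).
\]
Couple each $v_k$ to $y$ by Lemma~\ref{lem:couple}, with $\rho=\omega_kV$, $\phi=\tanh$ and $\chi=1$.

The forces on $v_k$ are nonnegative, so $v_k^j$ is non-decreasing. If $v_k^j<\omega_kV$, all earlier forces on it were $\omega_k\gamma$. Hence $v_k^j\ge\omega_k\min\{\gamma A_j,V\}$. Telescoping the forces on $y$ gives
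\[
P_y^m=I^m-\sum_{j<m}U'(y^{j-\tau}),\qquad
I^m=\sum_{k\in\mathcal I}\frac{H_k\omega_kV}4\sum_{j=m-\tau_k}^{m-1}\tanh\frac{v_k^j}{\omega_kV}\ \ge0 .
\]
In particular $P_y^m\ge I^m-\gamma m\ge-\gamma m$. For $m\le\tau+1$, all the arguments of $U'$ are zero, so $P_y^m\ge\gamma m$. For $m>\tau+1$, the last $\lceil\tau_k/2\rceil$ indices of the inner sum satisfy $j\ge m/2$, and so $A_j\ge A_m/16$ by Lemma~\ref{lem:weights}. Since $\tanh t\ge\frac12\min\{t,1\}$ for $t\ge0$,
\begin{equation}\label{eq:Im}
I^m\ge\frac{S_2'}{256}\min\{\gamma A_m,V\}\qquad(m>\tau+1).
\end{equation}

Fix $n\le S_2'V/(1024\gamma)$. The force on $q$ is at most $\gamma$, so $q^n\le\gamma A_n$. If $\gamma A_n\le12V$, then $|R'(q^n)|=\gamma$ and we are done. Suppose that $\gamma A_n>12V$. If $P_y^m\ge\gamma m$ for all $m\le n$, then $y^n\ge\gamma A_n>12V$ by Eq.~\eqref{eq:abel}. Otherwise let $m\le n$ be the largest index with $P_y^m<\gamma m$. Then $m>\tau+1$ and $I^m<2\gamma m$, so Eq.~\eqref{eq:Im} gives
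\[
\min\{\gamma A_m,V\}<\frac{512\gamma m}{S_2'}\le\frac{Vm}{2n}.
\]
The right side is less than $V$, so $\gamma A_m<Vm/(2n)$. By Eq.~\eqref{eq:abel} and Lemma~\ref{lem:weights},
\[
y^n\ge\gamma A_n-2\gamma\sum_{i=1}^miW_{n,i}\ge\gamma A_n-\frac{8n}m\gamma A_m>8V .
\]
In both cases $U'(y^n)=\gamma$.
\end{proof}

\subsection{The Cost of Noise}

In this subsection the optimizer is SGD with a non-increasing schedule, so $A_n=\sum_{j<n}\alpha_j$. We need two elementary facts.

\begin{lemma}\label{lem:cos}
Let $X$ be a sum of independent centered uniform variables with $\operatorname{Var}X\ge4$, and let $X'$ be independent of $X$. Then $\E\cos(X+X')\le1/2$.
\end{lemma}

\begin{proof}
We have $|\sin t/t|\le(1+t^2/3)^{-1/2}$. For $0<|t|<\pi$ this follows from the Laurent series $\sin^{-2}t=t^{-2}+\frac13+\cdots$, whose coefficients are nonnegative. For $|t|\ge\pi$ it follows from $1+t^2/3\le t^2$. A centered uniform variable of variance $v$ thus has characteristic function of modulus at most $(1+v)^{-1/2}$ at $1$. By independence, $|\E\exp(i(X+X'))|\le(1+\operatorname{Var}X)^{-1/2}\le1/2$.
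\end{proof}

\begin{lemma}\label{lem:push}
Let $y^n=\sum_{j<n}\alpha_jZ^j$, where $-\gamma\le Z^j\le17\gamma$. Let $\alpha_*>0$, and suppose that $\E Z^j\ge\gamma$ whenever $\alpha_j\ge\alpha_*$. If $n\le V/(\alpha_*\gamma)$ and $\gamma A_n>12V$, then $\Pr(y^n\ge3V)\ge1/30$.
\end{lemma}

\begin{proof}
We have $\E y^n\ge\gamma A_n-2\gamma\alpha_*n\ge\gamma A_n-2V\ge\frac56\gamma A_n$. Also $y^n\le17\gamma A_n$ and $3V\le\frac14\gamma A_n$. Hence $\frac56\le\frac14+17\Pr(y^n\ge3V)$, and the probability is at least $7/204$.
\end{proof}

Both problems below have a coordinate $q$ in block $0$ with loss $R(q)$, no noise and no mismatch. As before, $|R'(q^n)|=\gamma$ when $\gamma A_n\le12V$. So we only need to treat indices with $\gamma A_n>12V$.

\begin{lemma}\label{lem:noise1}
If $\sigma S_1'>0$, there is a problem that stalls SGD with every non-increasing schedule until $\sigma S_1'V/(64\gamma^2)$.
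\end{lemma}

\begin{proof}
Use coordinates $q,y,v_k$ as in Lemma~\ref{lem:drift1}. For $k\in\mathcal I$ put
\[
\alpha_*=\frac{64\gamma}{\sigma S_1'},\qquad\sigma_k=\frac{\sigma H_k\sqrt{\tau_k}}{S_1'},\qquad\rho_k=\frac{\alpha_*\sigma_k\sqrt{\tau_k}}2 .
\]
Then $\sum_{\mathcal I}\sigma_k^2=\sigma^2$ and $\sum_{\mathcal I}H_k\rho_k/4=8\gamma$. Let $\ell=R(q)+U(y)+\sum_{\mathcal I}\xi_kv_k$, where the $\xi_k$ are independent centered uniform variables of variance $\sigma_k^2$. Couple each $v_k$ to $y$ by Lemma~\ref{lem:couple}, with $\rho=\rho_k$, $\phi=e$ and $\chi=-e$. Then $v_k^{j+1}=v_k^j-\alpha_j\xi_k^j$, and the force on $y$ is
\[
Z^j=-U'(y^{j-\tau})+\sum_{k\in\mathcal I}\frac{H_k\rho_k}4\Big(1-\cos\frac{v_k^j-v_k^{j-\tau_k}}{\rho_k}\Big)\in[-\gamma,17\gamma].
\]
For $j\le\tau$ we have $y^{j-\tau}=0$, so $Z^j\ge\gamma$. Let $j>\tau$ and $\alpha_j\ge\alpha_*$. All earlier learning rates are at least $\alpha_*$, so the argument of each cosine is a sum of independent centered uniform variables with variance at least $4$. Lemma~\ref{lem:cos} gives $\E Z^j\ge-\gamma+4\gamma$. Lemma~\ref{lem:push} completes the proof.
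\end{proof}

\begin{lemma}\label{lem:noise0}
If $\tau\ge1$ and $\sigma\ge272\gamma\sqrt\tau$, there is a problem that stalls SGD with every non-increasing schedule until $\sigma H_0\sqrt\tau\,V/(128\gamma^2)$.
\end{lemma}

\begin{proof}
Block $0$ has coordinates $q,y_+,y_-$. Let $\xi$ be centered and uniform with variance $\sigma^2/4$. Put $\rho=32\gamma/H_0$, $\alpha_*=4\rho/(\sigma\sqrt\tau)$, and
\begin{gather*}
\ell=R(q)+U(y_+)+U(y_-)+\xi(y_+-y_-),\\
\Phi_0=L_0\rho^2\big(e(y_+/\rho),e(y_-/\rho)\big),\qquad\psi_0=\tfrac14M\big(e'(y_+/\rho),e'(y_-/\rho)\big).
\end{gather*}
These satisfy the hypotheses of Lemma~\ref{lem:net}. By Eq.~\eqref{eq:real}, $y_\pm^{j+1}=y_\pm^j+\alpha_j(Z_\pm^j\mp\xi^j)$, where
\[
Z_\pm^j=-U'(y_\pm^{j-\tau})+8\gamma\Big(1-\cos\frac{y_\pm^j-y_\pm^{j-\tau}}\rho\Big)\in[-\gamma,17\gamma].
\]
For $j\le\tau$ we have $Z_\pm^j\ge\gamma$. Let $j>\tau$ and $\alpha_j\ge\alpha_*$. Let $m\ge1$ be the least integer with $\sum_{i=j-m}^{j-1}\alpha_i^2\ge16\rho^2/\sigma^2$. The choice of $\alpha_*$ ensures $m\le\tau$. Write
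\[
y_\pm^j-y_\pm^{j-\tau}=\Big(y_\pm^{j-m}-y_\pm^{j-\tau}+\alpha_{j-m}Z_\pm^{j-m}\Big)\mp\sum_{i=j-m}^{j-1}\alpha_i\xi^i+\sum_{i=j-m+1}^{j-1}\alpha_iZ_\pm^i .
\]
The first term depends only on $\xi^0,\dots,\xi^{j-m-1}$. The second is independent of it and has variance at least $4\rho^2$. By Cauchy--Schwarz and the minimality of $m$, the third has absolute value at most $17\gamma\sqrt\tau\cdot4\rho/\sigma\le\rho/4$. Since the cosine is $1$-Lipschitz, Lemma~\ref{lem:cos} shows that the cosine in $Z_\pm^j$ has expectation at most $3/4$. So $\E Z_\pm^j\ge\gamma$.

The explicit noise cancels in $y=(y_++y_-)/2$, so Lemma~\ref{lem:push} applies to $y$ with $Z^j=(Z_+^j+Z_-^j)/2$. When $y^n\ge3V$, one of $y_+^n,y_-^n$ is at least $3V$, and $U'$ equals $\gamma$ there.
\end{proof}

\subsection{The Costs of Sampling and Delay}

This subsection adapts known arguments. For $t\in\R^D$, let $\prog_a(t)$ be the largest $i$ with $|t_i|>a$, or $0$ if there is none. We use the function of \cite{carmon}, with the properties listed in \cite[Lemma 2]{arjevani}. For every $D\ge1$ there is a smooth $\Gamma:\R^D\to\R$ such that:
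\begin{enumerate}\itemsep=0pt
\item[(i)] $\Gamma(0)-\inf\Gamma\le12D$;
\item[(ii)] $\nabla\Gamma$ is $152$-Lipschitz and $\|\nabla\Gamma(t)\|_\infty\le23$ for all $t$;
\item[(iii)] $\prog_0(\nabla\Gamma(t))\le\prog_{1/2}(t)+1$ for all $t$;
\item[(iv)] $\|\nabla\Gamma(t)\|\ge1$ whenever $t_D=0$.
\end{enumerate}
Our noise has to be the gradient of a sample loss. For this we use a smooth cutoff, following the idea of the statistical learning construction in \cite{arjevani}.

\begin{lemma}\label{lem:chain}
For a universal $c'>0$, there is a problem that stalls every monotone optimizer until $c'L\Delta\gamma^{-2}\max\{\tau+1,\sigma^2/\gamma^2\}$.
\end{lemma}

\begin{proof}
Let $D=\lfloor L\Delta/(1824\gamma^2)\rfloor\ge2$. Fix a smooth $\kappa:\R\to[0,1]$ with $\kappa(0)=1$ and $\kappa=0$ on $[1/16,\infty)$. Put
\[
\mu_i(t)=\partial_i\Gamma(t_1,\dots,t_{i-1},0,\dots,0),\qquad Q(t)=\sum_{i=1}^D\kappa(\|t_{\ge i}\|^2)\,t_i\,\mu_i(t).
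\]
On the support of the $i$th term, $\|t_{\ge i}\|\le1/4$. If $i\ge2$, then also $|t_{i-1}|\ge1/2$ there, by (iii). These supports are disjoint, so (ii) gives $\|\nabla Q\|\le C$ for a universal $C>0$. If $i>\prog_0(t)$, then $t_{\ge i}=0$, and differentiation gives $\partial_iQ(t)=\mu_i(t)=\partial_i\Gamma(t)$.

Put $\lambda=152\gamma/L$ and $p=(1+\sigma^2/(C\gamma)^2)^{-1}$. With $x_0\in\R^D$ and $\xi\sim\mathrm{Bernoulli}(p)$, let
\[
\ell(x;\xi)=\lambda\gamma\big[\Gamma(x_0/\lambda)+(\xi/p-1)Q(x_0/\lambda)\big].
\]
Its gradient is bounded and has variance at most $(C\gamma)^2(1-p)/p=\sigma^2$. Its mean has an $L$-Lipschitz gradient and initial gap at most $12D\lambda\gamma\le\Delta$. So Lemma~\ref{lem:net} gives a problem with $\G^n=\nabla\ell(u^n;\xi^n)$.

For $i>\prog_0(x_0)$, the $i$th entry of $\nabla_{x_0}\ell$ is $(\xi/p)\gamma\,\partial_i\Gamma(x_0/\lambda)$. By (iii), $\prog_0(\G_0^n)\le\prog_0(u_0^n)+\xi^n$. Let $m_n=\max_{j<n}\prog_0(\G_0^j)$, with $m_n=0$ for $n\le0$. Then $\prog_0(x_0^n)\le m_n$ and $m_{n+1}\le\max\{m_n,m_{n-\tau}+\xi^n\}$. By induction,
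\[
m_n\le\Big\lceil\frac n{\tau+1}\Big\rceil,\qquad m_n\le\sum_{j<n}\xi^j .
\]
If $n\le D(\tau+1)/2$, the first bound gives $m_n<D$. If $n\le D/(2p)$, the second bound and Markov's inequality give $\Pr(m_n<D)\ge1/2$. When $m_n<D$, (iv) gives $\|\nabla_{x_0}f(x^n)\|\ge\gamma$. Finally, $D\ge L\Delta/(3648\gamma^2)$ and $1/p\ge\sigma^2/(C\gamma)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Recall that $\gamma=6\epsilon$ and $V=\Delta/(32\gamma)$. By Eq.~\eqref{eq:split}, $N_{\rm mom}(\epsilon)$ is at most a universal constant times the largest of
\[
\frac{L\Delta}{\gamma^2}\max\Big\{\tau+1,\frac{\sigma^2}{\gamma^2}\Big\},\qquad\frac{H_0\tau\Delta}{\gamma^2},\qquad\frac{S_2'\Delta}{\gamma^2}.
\]
Up to universal constants, these are the horizons of Lemmas \ref{lem:chain}, \ref{lem:drift0} and \ref{lem:drift1}. The largest one is positive, so the corresponding lemma applies. Its problem does not depend on the optimizer, which proves (a).

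For (b), add to this list the quantities $\sigma S_1'\Delta/\gamma^3$ and $\sigma H_0\sqrt\tau\,\Delta/\gamma^3$, which correspond to Lemmas \ref{lem:noise1} and \ref{lem:noise0}. If $\sigma<272\gamma\sqrt\tau$, the last quantity is at most $272H_0\tau\Delta/\gamma^2$, and we leave it out. By Eq.~\eqref{eq:split}, $N_{\rm sgd}(\epsilon)$ is at most a universal constant times the largest quantity on the list. The corresponding lemma provides the required problem. \qed

\end{document}
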